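# A Short Proof of Strong Convergence for the Shrinking Projection Relaxed Inertial Tseng-Type Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the strong convergence theorem of Hammad, ur Rehman, and De la Sen for the relaxed inertial Tseng-type algorithm with shrinking projections. The proof applies in a real Hilbert space to the sum of a monotone Lipschitz operator and a maximal monotone operator, provided that the sum has a zero. It needs neither inverse strong monotonicity nor the two side conditions of the original theorem, and it uses no weak convergence. A separate argument weakens Lipschitz continuity to continuity. Applications to solvable convex minimization and split feasibility problems follow.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone, and let $B:H\to 2^H$ be maximal monotone. The variational inclusion problem asks for a point $x$ such that

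$$0\in (A+B)x. \tag{1}$$

We write $\Omega$ for its solution set.

When $A$ is inverse strongly monotone, the classical approach is the forward-backward iteration [1]

$$x_{n+1}=(I+\ell B)^{-1}(x_n-\ell Ax_n). \tag{2}$$

Tseng [2] removed that requirement by adding a second forward step:

$$y_n=(I+\ell_nB)^{-1}(x_n-\ell_nAx_n),\qquad x_{n+1}=y_n+\ell_n(Ax_n-Ay_n). \tag{3}$$

Solodov and Svaiter [3] showed that (3) can be read as a proximal step for $A+B$ computed with a relative error.

Inertia, in the sense of Alvarez and Attouch [4], and relaxation were combined with (3) by Alves and Marcavillaca [5] and by Abubakar et al. [6]. The scheme of [6] is

$$\begin{cases}w_n=x_n+\Lambda(x_n-x_{n-1}),\\ y_n=(I+\ell_nB)^{-1}(w_n-\ell_nAw_n),\\ x_{n+1}=(1-\beta)w_n+\beta y_n+\beta\ell_n(Aw_n-Ay_n),\end{cases} \tag{4}$$

and it converges weakly under suitable conditions.

Takahashi, Takeuchi, and Kubota [7] obtained strong convergence for fixed point problems by projecting one point onto a decreasing sequence of closed convex sets. Kimura and Takahashi [8] analyzed this shrinking projection method by first finding the limit and then using the fact that it lies in all the sets.

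Hammad, ur Rehman, and De la Sen [9] added shrinking projections to (4), which gives Algorithm 1 below with $0<\beta<1$. Their main result [9, Theorem 1] states that $x_n\to P_\Omega x_1$ in norm if $A$ is $\Lambda$-inverse strongly monotone, $\Omega$ is nonempty, closed, and convex, and

- (i) $0<\liminf\ell_n\le\limsup\ell_n<2\Lambda$;
- (ii) $\|w_n-y_n\|\to0$.

The closest other result known to us is due to Tan, Zhou, and Qin [10, Theorem 3.2]. They treat the unrelaxed case $\beta=1$ for monotone Lipschitz $A$ and inertial parameters in $[0,1)$, without assuming (i) or (ii). Alves et al. [11] study a related inertial method that projects onto the intersection of two half-spaces.

Theorem 1 below contains the theorem of [9] and dispenses with (i) and (ii). The main observation is that the complicated coefficient defining the shrinking sets equals $1-\kappa_n^2$, where $\kappa_n$ is the relative error bound that the triangle inequality gives for the whole relaxed step. The relative-error identity of [3] then places $\Omega$ in all the sets in one line. The iterates are Cauchy by the usual nested-set argument, which is also used in [9]. Finally, as in [8], we substitute their limit into the inequality defining the sets, and this yields all the remaining limits at once.

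## 2. Preparatory Definitions and Lemmas

Throughout, $\to$ denotes convergence in norm, and $P_Cu$ denotes the unique point of $C$ nearest to $u$. Such a point exists whenever $C$ is nonempty, closed, and convex.

**Definition 1.** An operator $B:H\to2^H$ is *monotone* if $\langle b-b',y-y'\rangle\ge0$ whenever $b\in By$ and $b'\in By'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. An operator $A:H\to H$ is *$\alpha$-inverse strongly monotone*, with $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

Sums of monotone operators are monotone. An $\alpha$-inverse strongly monotone operator is monotone and, by the Cauchy–Schwarz inequality, $1/\alpha$-Lipschitz. By Minty's theorem [12], the resolvent $J_\ell=(I+\ell B)^{-1}$ of a maximal monotone operator is a nonexpansive map defined on all of $H$ for every $\ell>0$. In Theorem 1, this is needed only for the algorithm to make sense.

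We use two textbook facts and include their proofs.

**Lemma 1.** *If $C\subset H$ is nonempty, closed, and convex, then*

$$\|P_Cu-u\|^2+\|p-P_Cu\|^2\le\|p-u\|^2\qquad(u\in H,\ p\in C). \tag{5}$$

*Proof.* Put $c=P_Cu$. The function $t\mapsto\|c+t(p-c)-u\|^2$ attains its minimum over $[0,1]$ at $0$, so $\langle c-u,p-c\rangle\ge0$. Now expand $\|(c-u)+(p-c)\|^2$. □

**Lemma 2.** *If $B$ is maximal monotone, $b_n\in By_n$, $y_n\to y$, and $b_n\to b$, then $b\in By$.*

*Proof.* Passing to the limit gives $\langle b-b',y-y'\rangle\ge0$ whenever $b'\in By'$. Maximality then gives $b\in By$. □

## 3. Convergence of the Shrinking Projection Relaxed Inertial Tseng-Type Algorithm

**Algorithm 1** (see [9]).

**Initialization.** Take $x_0,x_1\in H$, $\rho\in(0,1)$, $\Lambda\ge0$, $\ell_1>0$, $\beta\in(0,1]$, and $C_1=H$. For $n\ge1$, perform the following steps.

**St. (i).** $w_n=x_n+\Lambda(x_n-x_{n-1})$.

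**St. (ii).** $y_n=(I+\ell_nB)^{-1}(w_n-\ell_nAw_n)$.

**St. (iii).** $z_n=(1-\beta)w_n+\beta y_n+\beta\ell_n(Aw_n-Ay_n)$, and

$$\ell_{n+1}=\begin{cases}\min\left\{\ell_n,\ \dfrac{\rho\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\},&Aw_n\ne Ay_n,\\[2mm] \ell_n,&\text{otherwise.}\end{cases} \tag{6}$$

**St. (iv).** With $\Delta_n=2-\beta-2\rho(1-\beta)\ell_n/\ell_{n+1}-\beta\rho^2\ell_n^2/\ell_{n+1}^2$, set

$$C_{n+1}=\left\{p\in C_n:\ \|z_n-p\|^2+\beta\Delta_n\|w_n-y_n\|^2\le\|w_n-p\|^2\right\}. \tag{7}$$

**St. (v).** $x_{n+1}=P_{C_{n+1}}x_1$.

Note the following points of comparison with [9].

- Our $A,B,x_n,w_n,y_n,z_n$ are written there as ¥, $\Upsilon,\vartheta_n,\mathfrak I_n,\psi_n,\phi_n$, and the initial stepsize is called $\ell_0$.
- The term $\|w_n-p\|^2$ in (7) appears there in the expanded form $\|x_n-p\|^2+\Lambda^2\|x_{n-1}-x_n\|^2-2\Lambda\langle x_n-p,x_{n-1}-x_n\rangle$, so the sets are the same.
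- The algorithm in [9] stops if $w_n=y_n$, in which case $w_n\in\Omega$ by St. (ii). We let it continue, so every infinite sequence generated in [9] is covered.

**Theorem 1.** *Let $A:H\to H$ be monotone and $L$-Lipschitz with $L>0$, let $B$ be maximal monotone, and suppose that $\Omega\ne\emptyset$. Then Algorithm 1 is well defined and $x_n\to P_\Omega x_1$.*

*Proof.* The stepsizes are nonincreasing and at least $\min\{\ell_1,\rho/L\}$, so they have a positive limit. Put $\kappa_n=1-\beta+\beta\rho\,\ell_n/\ell_{n+1}$. Squaring gives

$$\beta\Delta_n=1-\kappa_n^2. \tag{8}$$

*Part 1. The sets $C_n$ are closed and convex and contain $\Omega$.* This holds for $C_1$. Suppose that it holds up to index $n$, so that $x_n$ is defined. Since $z_n-y_n=(1-\beta)(w_n-y_n)+\beta\ell_n(Aw_n-Ay_n)$, the triangle inequality and (6) give

$$\|z_n-y_n\|\le\kappa_n\|w_n-y_n\|. \tag{9}$$

By St. (ii) and St. (iii),

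$$v_n:=\frac{w_n-z_n}{\beta\ell_n}=Ay_n+\frac{w_n-\ell_nAw_n-y_n}{\ell_n}\in(A+B)y_n. \tag{10}$$

For $p\in\Omega$, monotonicity of $A+B$ therefore gives $\langle w_n-z_n,y_n-p\rangle\ge0$. Expanding both squares about $y_n$ and using (9), we obtain

$$\begin{aligned}\|w_n-p\|^2-\|z_n-p\|^2&=\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-z_n,y_n-p\rangle\\&\ge(1-\kappa_n^2)\|w_n-y_n\|^2.\end{aligned} \tag{11}$$

By (8), $\Omega\subset C_{n+1}$. The terms $\|p\|^2$ cancel in (7), so that constraint is affine in $p$, and $C_{n+1}$ is closed and convex.

*Part 2. The sequence $\{x_n\}$ converges.* Put $d_n=\|x_n-x_1\|^2$. Since $x_n=P_{C_n}x_1$, Lemma 1 gives

$$d_n+\|p-x_n\|^2\le\|p-x_1\|^2\qquad(p\in C_n). \tag{12}$$

Taking $p\in\Omega$ shows that $\{d_n\}$ is bounded. Taking $p=x_m$ with $m\ge n$ gives $\|x_m-x_n\|^2\le d_m-d_n$. Thus $\{d_n\}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy. Its limit $\tau$ lies in every $C_n$, because these sets are closed and nested. By St. (i), also $w_n\to\tau$.

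*Part 3. The limit is $P_\Omega x_1$.* Since $\tau\in C_{n+1}$,

$$\|z_n-\tau\|^2+(1-\kappa_n^2)\|w_n-y_n\|^2\le\|w_n-\tau\|^2\to0. \tag{13}$$

As $\lim\ell_n>0$, we have $\kappa_n\to1-\beta+\beta\rho\in(0,1)$. Hence $z_n\to\tau$ and $y_n\to\tau$, and so $v_n\to0$. By (10), $v_n-Ay_n\in By_n$, and Lemma 2 yields $-A\tau\in B\tau$, that is, $\tau\in\Omega$.

Letting $n\to\infty$ in (12) gives $\|\tau-x_1\|^2+\|p-\tau\|^2\le\|p-x_1\|^2$ for all $p\in\Omega$. Thus $\tau$ is the unique point of $\Omega$ nearest to $x_1$. □

Since inverse strongly monotone operators are monotone and Lipschitz, this proves [9, Theorem 1] in full. Condition (ii) and the lower bound in (i) hold automatically, and the upper bound in (i) is not needed.

*Remark 1.* St. (i) was used only to deduce $w_n\to\tau$. Hence $\Lambda$ may be replaced by any bounded real sequence, and the case $\beta=1$ then gives [10, Theorem 3.2].

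The Lipschitz constant served only to keep the stepsizes away from zero, and the following supplement removes it. The separate treatment of vanishing stepsizes is familiar from line-search analyses such as [2]. See also [13] for a self-adaptive Tseng method for variational inequalities with uniformly continuous operators.

**Theorem 2.** *Let $A:H\to H$ be monotone and continuous, let $B$ be maximal monotone, and suppose that $\Omega\ne\emptyset$. Then Algorithm 1 is well defined and $x_n\to P_\Omega x_1$.*

*Proof.* The stepsizes are still positive and nonincreasing. Parts 1 and 2 are unchanged, and so is Part 3 if $\lim\ell_n>0$. Suppose that $\ell_n\to0$. Then $N=\{n:\ell_{n+1}<\ell_n\}$ is infinite, and (6) gives

$$\rho\|w_n-y_n\|<\ell_n\|Aw_n-Ay_n\|\qquad(n\in N). \tag{14}$$

We use the classical fact that, for every $u\in H$, $J_\ell u$ converges in norm as $\ell\downarrow0$ to the projection of $u$ onto the closure of the domain of $B$ [12, Théorème 2.2]. Since

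$$\|y_n-J_{\ell_n}\tau\|\le\|w_n-\ell_nAw_n-\tau\|\to0,$$

the sequence $\{y_n\}$ converges. By continuity, $\{Aw_n-Ay_n\}$ is bounded, so (14) forces $\lim y_n=\tau$. Hence $Aw_n-Ay_n\to0$, and (10) and (14) give

$$\|v_n\|\le(1+1/\rho)\|Aw_n-Ay_n\|\to0\qquad(n\in N,\ n\to\infty).$$

Lemma 2, applied along $N$, gives $\tau\in\Omega$. As before, (12) shows that $\tau=P_\Omega x_1$. □

## 4. Solving a Minimization Problem

Let $C\subset H$ be nonempty, closed, and convex, and let $f:H\to\mathbb R$ be convex and continuously Fréchet differentiable. Consider

$$\min_{x\in C}f(x). \tag{15}$$

The gradient $\nabla f$ is monotone, and the normal cone operator $N_C$ is maximal monotone with resolvent $P_C$. The solutions of (15) are exactly the zeros of $\nabla f+N_C$ [14]. Theorem 2 therefore gives the following result.

**Theorem 3.** *Suppose that the solution set $S$ of (15) is nonempty. Then Algorithm 1 with $A=\nabla f$ and $y_n=P_C(w_n-\ell_n\nabla f(w_n))$ satisfies $x_n\to P_Sx_1$.*

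## 5. Solving a Split Feasibility Problem

Let $T$ be a bounded linear operator from $H$ to a real Hilbert space $H'$, and let $C\subset H$ and $Q\subset H'$ be nonempty, closed, and convex. The split feasibility problem asks for a point of

$$\Gamma=\{x\in C:\ Tx\in Q\}. \tag{16}$$

The function $f(x)=\frac12\|Tx-P_QTx\|^2$ is convex and has the continuous gradient $T^*(I-P_Q)T$ [14]. If $\Gamma\ne\emptyset$, then $\Gamma$ is the set of minimizers of $f$ over $C$, so Theorem 3 applies.

**Theorem 4.** *Suppose that $\Gamma\ne\emptyset$. Then Algorithm 1 with $A=T^*(I-P_Q)T$ and $y_n=P_C(w_n-\ell_nAw_n)$ satisfies $x_n\to P_\Gamma x_1$.*

Theorems 3 and 4 use the nested sets (7). The applications in [9] are printed with the whole space in place of $C_n$ in the definition of $C_{n+1}$, and we make no claim about that variant.

## 6. Discussion

The iterates are those of [9], where numerical experiments can be found, so we compare only the proofs. Table 1 sets the proof of Theorem 1 beside the two closest ones.

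**Table 1: Comparison of the proofs.**

| Task | [9], $0<\beta<1$ | [10], $\beta=1$ | Theorem 1, $0<\beta\le1$ |
|---|---|---|---|
| $\Omega\subset C_n$ | Expansion of a three-term square and recombination of the cross terms, in (27)–(37) there | Direct expansion for the unrelaxed step, in (3.5)–(3.10) there | The triangle inequality and one expansion, in (8)–(11) |
| $w_n-y_n\to0$ | Assumed | Estimates of $x_{n+1}-x_n$ and $z_n-w_n$, then a second use of the basic inequality | Substitution of $\tau$ into (7) |
| The limit solves (1) | Nonexpansiveness of the forward-backward map and a lemma comparing stepsizes | Weak cluster points and the theorem that $A+B$ is maximal monotone | Norm closedness of the graph of $B$ |
| Convergence to $P_\Omega x_1$ | Cauchy argument and the variational characterization of $P_\Omega$ | A weak-to-strong convergence lemma | Cauchy argument and identification, both from (12) |

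The proof in [11] also passes through weak cluster points. In [5], the relative error is measured before relaxation, and the relaxation contributes an additional term to the basic estimate. Measuring it after relaxation, as in (9), gives exactly the coefficient in (7). This is why the relaxed algorithm requires no more work than the unrelaxed one.
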